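# A SHARP STEP-SIZE BARRIER FOR HYBRID ALGORITHMS BUILT ON THE SUBGRADIENT EXTRAGRADIENT STEP

Claude

*Autonomous unpublished manuscript*

*We consider solvable pseudomonotone equilibrium problems in a real Hilbert space, with a bifunction that is convex and lower semicontinuous in its second variable and Lipschitz-like with constants $c_1,c_2$. We determine the exact step-size threshold of Suparatulatorn's hybrid algorithm, for steps bounded away from zero. It exceeds the usual bound whenever $c_1\ne c_2$. We then consider all deterministic methods that use only the output of subgradient extragradient steps of constant size, taken at affine combinations of past iterates, and that satisfy a weak Fejér condition. Above an explicit step size $\Lambda(c_1,c_2)$, all of them stall on a pair of planar problems. Below it, one of them converges strongly on every problem.*

## 1. Introduction

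Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $f:H\times H\to\mathbb R$ vanishing on the diagonal, the equilibrium problem asks for $x^*\in C$ with
$$f(x^*,y)\ge 0\quad\text{for all }y\in C. \tag{1}$$
Its solution set is written $EP(f,C)$. Variational inequalities, saddle point problems and Nash games are special cases [2].

In 2008, Tran et al. [15] carried Korpelevich's extragradient method [7] over to (1). They used Mastroeni's Lipschitz-like condition [9], with constants $c_1,c_2>0$, and steps below
$$\lambda_0=\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\}.$$
Strong convergence can be forced by projecting the starting point onto half-spaces, or *cuts*, that contain the solutions. This is done in the hybrid method of Nakajo and Takahashi [10] and in the shrinking method of Takahashi et al. [14]. Hieu's hybrid extragradient algorithm [4] retains the bound $\lambda_0$. His variant [5], like that of Malitsky and Semenov [8], has correction terms in its cuts, and it requires steps below $1/(2c_1+2c_2)$.

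Recently, Suparatulatorn [13] combined shrinking projections with inertia and the subgradient extragradient step of [3], again for steps below $\lambda_0$. His cut keeps both residual terms of the extragradient inequality, and it therefore contains the solutions for *every* step size. This raises two questions. How long can the step be for this cut? Could another cut do better?

To state the answers, put $L=2\sqrt{c_1c_2}$ and
$$\Lambda=\begin{cases}\dfrac{3}{2\big(c_1+c_2+\sqrt{c_1^2-c_1c_2+c_2^2}\big)},&c_1\ge c_2,\\[3mm] 1/L,&c_1\le c_2.\end{cases}$$
Let $\lambda^*=\Lambda$ if $c_1\ge c_2$. If $c_1<c_2$, let $\lambda^*$ be the unique real root of
$$\pi(\lambda)=1-(c_1+L)\lambda+L^2\lambda^2-c_2L^2\lambda^3 .$$

Theorems 3.1 and 3.2 show that, for steps bounded away from zero, $\lambda^*$ is the exact threshold of the algorithm in [13]. The ratio $\lambda^*/\lambda_0$ exceeds $1$ whenever $c_1\ne c_2$. It tends to $3/2$ as $c_2/c_1\to0$ and to infinity as $c_1/c_2\to0$.

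Our main result, Theorem 3.3, shows that $\Lambda$ is the exact threshold for the whole class of constant-step methods in Definition 3.1. This class allows any valid cut computed from the output of the extragradient steps, with unlimited memory and any inertial rule. Thus the cut of [13] has the best threshold in the class when $c_1\ge c_2$, and a reweighted version has it when $c_1<c_2$. The single value $\lambda=\Lambda$ is left undecided for the class.

For variational inequalities with an $L$-Lipschitz operator, the failure of the plain extragradient method at the step $1/L$ is classical. We are not aware of an earlier bound for (1) that applies to every choice of cut. Our proof constructs two indistinguishable problems, a standard device in information-based complexity [11]. They are obtained from a one-dimensional example by applying the homogenization of convex analysis [12] in both variables.

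## 2. Preliminaries

We write $P_C$ for the metric projection, $N_C$ for the normal cone, $\partial_2f$ for the subdifferential in the second variable, and $s_+=\max\{s,0\}$. Set
$$D_f(x,y,z)=f(x,z)-f(x,y)-f(y,z).$$
The bifunction $f$ is called

(i) *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$;

(ii) *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for $x,y\in C$;

(iii) *Lipschitz-like* with constants $(c_1,c_2)$ if, for all $x,y,z\in H$,
$$D_f(x,y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

Note that the implication in (i) holds in both orders for a pair $x,y$ if $f(x,y)+f(y,x)\le0$ or if $f(x,y)<0$.

**Lemma 2.1.** [1] *A convex lower semicontinuous function $g:H\to\mathbb R$ is continuous. A point $x\in C$ minimizes it over $C$ exactly when $0\in\partial g(x)+N_C(x)$.*

**Lemma 2.2.** [1] *For $x\in H$ and $y\in C$, one has $\|y-P_Cx\|^2+\|x-P_Cx\|^2\le\|x-y\|^2$.*

We also record two facts about the thresholds. If $c_1\ge c_2$, then $\Lambda$ is the smaller root of
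$$4(1-c_1\Lambda)(1-c_2\Lambda)=1, \tag{2}$$
and both factors are positive. If $c_1\le c_2$, then
$$\pi'(\lambda)\le-(c_1+L)+\frac{L^2}{3c_2}=\frac{c_1}3-L<0,$$
$$\pi\Big(\frac1{2c_2}\Big)=1-\sqrt{c_1/c_2},\qquad \pi\Big(\frac1L\Big)=1-\frac{c_1+c_2}L .$$
Hence $\lambda_0<\lambda^*<1/L$ for $c_1<c_2$, and $\pi(\lambda^*)=0$ also for $c_1=c_2$.

## 3. Main results

A problem is called *admissible* if the following conditions hold.

(C1) $f$ is pseudomonotone on $C$ and $EP(f,C)\neq\emptyset$.

(C2) $f$ is Lipschitz-like on $H$ with constants $(c_1,c_2)$.

(C3) For every $x\in H$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous.

We do not need the weak upper semicontinuity assumed in [13]. Our counterexamples are continuous and finite-dimensional, so they satisfy that assumption too.

---

**Algorithm 3.1**

**Initialization:** Take $x_0,x_1\in H$, $C_1=H$, $\lambda_n>0$, $\delta_n\in\mathbb R$, $\eta_n\ge0$ and $\theta\in(0,1]$. Put $d_1=c_1/\theta$ and $d_2=\theta c_2$.

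**Step 1.** With $\rho_n=x_n+\delta_n(x_n-x_{n-1})$, find
$$y_n=\arg\min_{y\in C}\Big\{\lambda_nf(\rho_n,y)+\tfrac12\|\rho_n-y\|^2\Big\}.$$

**Step 2.** Choose $w_n\in\partial_2f(\rho_n,y_n)$ with $\rho_n-\lambda_nw_n-y_n\in N_C(y_n)$. Put $H_n=\{z:\langle\rho_n-\lambda_nw_n-y_n,z-y_n\rangle\le0\}$ and find
$$u_n=\arg\min_{y\in H_n}\Big\{\lambda_nf(y_n,y)+\tfrac12\|\rho_n-y\|^2\Big\}.$$

**Step 3.** Let $x_{n+1}=P_{C_{n+1}}x_1$, where $C_{n+1}$ consists of the $z\in C_n$ with
$$\|u_n-z\|^2+(1-2d_1\lambda_n)\|\rho_n-y_n\|^2+(1-2d_2\lambda_n)\|y_n-u_n\|^2\le\|\rho_n-z\|^2+\eta_n .$$

---

For $\theta=1$ this is the algorithm of [13], without its step restriction and without its stopping test $\rho_n=y_n$. That test is never met in our counterexamples. Write $a_n=\rho_n-y_n$, $b_n=y_n-u_n$ and
$$Q_n=(1-\lambda_nd_1)\|a_n\|^2+\langle a_n,b_n\rangle+(1-\lambda_nd_2)\|b_n\|^2 .$$
Expanding the squares gives
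$$C_{n+1}=\{z\in C_n:\langle\rho_n-u_n,\rho_n-z\rangle\ge Q_n-\eta_n/2\}. \tag{3}$$

**Lemma 3.1.** *For an admissible problem, any $\lambda_n>0$ and any $t\in(0,1]$,*
$$\lambda_nf(y_n,z)\ge\langle a_n,z-y_n\rangle-\lambda_n\Big(\frac{c_1}t\|a_n\|^2+tc_2\|z-y_n\|^2\Big)\quad(z\in H_n), \tag{4}$$
$$\|b_n\|^2\le\lambda_n\Big(\frac{c_1}t\|a_n\|^2+tc_2\|b_n\|^2\Big). \tag{5}$$
*Moreover, $EP(f,C)\subset C_n$ for all $n$, so the algorithm is well defined.*

*Proof.* By Lemma 2.1, $w_n$ exists, and $C\subset H_n$ by its choice. The definition of $H_n$ and the optimality of $u_n$ give, for $z\in H_n$,
$$\langle a_n,z-y_n\rangle\le\lambda_n\big(f(\rho_n,z)-f(\rho_n,y_n)\big), \tag{6}$$
$$\langle a_n+b_n,z-u_n\rangle\le\lambda_n\big(f(y_n,z)-f(y_n,u_n)\big). \tag{7}$$
For $z_t=y_n+t(z-y_n)\in H_n$, convexity and (C2) yield
$$tf(y_n,z)\ge f(y_n,z_t)\ge f(\rho_n,z_t)-f(\rho_n,y_n)-c_1\|a_n\|^2-c_2t^2\|z-y_n\|^2 .$$
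Together with (6) at $z_t$, this proves (4). Combining (4) at $z=u_n$ with (7) at $z=y_n$ proves (5).

Let $\xi\in EP(f,C)$, so that $f(y_n,\xi)\le0$. By (7) at $\xi$, and (4) at $u_n$ with $t=\theta$,
$$\langle\rho_n-u_n,u_n-\xi\rangle\ge-\langle a_n,b_n\rangle-\lambda_n\big(d_1\|a_n\|^2+d_2\|b_n\|^2\big).$$
Adding $\|a_n+b_n\|^2$ shows that $\xi$ satisfies the inequality in (3). ∎

**Lemma 3.2.** *Let the problem be admissible and $\lambda_n\le\bar\lambda$. Suppose that either*

(a) *$\theta=1$ and $\bar\lambda<\lambda^*$, or*

(b) *$\theta=\min\{1,\sqrt{c_1/c_2}\}$ and $\bar\lambda<\Lambda$.*

*Then there are $K,\kappa>0$ such that, for all $n$,*
$$\|b_n\|\le K\|a_n\|,\qquad Q_n\ge\kappa\|a_n\|^2. \tag{8}$$

*Proof.* The first estimate follows from (5) with $t=\min\{1,1/(2\bar\lambda c_2)\}$.

In case (b), $4(1-\Lambda d_1)(1-\Lambda d_2)=1$ with positive factors. The quadratic form defining $Q_n$ is therefore nonnegative at the step $\Lambda$, and $Q_n\ge(\Lambda-\bar\lambda)d_1\|a_n\|^2$. This also covers (a) for $c_1\ge c_2$.

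It remains to treat (a) for $c_1<c_2$. If $\lambda_nc_2\le1/2$, then
$$Q_n\ge\tfrac12(1-c_1/c_2)\|a_n\|^2+\tfrac12\|a_n+b_n\|^2 .$$
Otherwise, (5) with $t=1/(2\lambda_nc_2)$ gives $\|b_n\|\le L\lambda_n\|a_n\|$, where $L\lambda_n<1$. The function $s\mapsto1-\lambda_nc_1-s+(1-\lambda_nc_2)s^2$ decreases on $[0,1]$ and equals $\pi(\lambda_n)$ at $s=L\lambda_n$. Hence $Q_n\ge\pi(\bar\lambda)\|a_n\|^2$. ∎

**Theorem 3.1.** *Under the assumptions of Lemma 3.2, let $\inf_n\lambda_n>0$, let $\{\delta_n\}$ be bounded and let $\eta_n\to0$. Then $\{x_n\}$ converges strongly to the unique point of $EP(f,C)$ nearest to $x_1$.*

*Proof.* **Claim 1.** *$\{x_n\}$ converges strongly to some $v$, and $\rho_n,y_n\to v$.*

For $m\ge n$ and $\xi\in EP(f,C)$, Lemma 2.2 gives
$$\|x_m-x_n\|^2\le\|x_m-x_1\|^2-\|x_n-x_1\|^2,\qquad\|\xi-x_n\|^2+\|x_n-x_1\|^2\le\|\xi-x_1\|^2. \tag{9}$$
Thus $\|x_n-x_1\|$ is nondecreasing and bounded, and $\{x_n\}$ is a Cauchy sequence. Its limit $v$ is also the limit of $\{\rho_n\}$. Since $x_{n+1}\in C_{n+1}$, (3) and (8) imply
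$$\kappa\|a_n\|^2\le(1+K)\|a_n\|\,\|\rho_n-x_{n+1}\|+\eta_n/2 .$$
Therefore $a_n\to0$ and $y_n\to v\in C$.

**Claim 2.** *$v\in EP(f,C)$.*

By convexity and (C2),
$$2f(y_n,v)\le f(y_n,2v-y_n)\le f(y_n,v)+f(v,2v-y_n)+(c_1+c_2)\|y_n-v\|^2 .$$
As $f(v,\cdot)$ is continuous, $\limsup f(y_n,v)\le0$. For $z\in C$, (4) with $t=1$ gives $\liminf f(y_n,z)\ge-c_2\|z-v\|^2$. Applying (C2) to $(y_n,v,z)$, we obtain
$$f(v,z)\ge-2c_2\|z-v\|^2 .$$
Replace $z$ by $v+t(z-v)$, use convexity, divide by $t$ and let $t\downarrow0$. This gives $f(v,z)\ge0$.

Passing to the limit in the second inequality of (9) identifies $v$ as the unique nearest solution. ∎

**Remark 3.1.** No positive lower bound on the steps is stated in [13], but some restriction is needed. Take $C=[0,\infty)$, $f(x,z)=z-x$, $x_0=x_1=1$, $1\ge\lambda_n\to0$ and $\eta_n=2\lambda_n^2$. Then $Q_n\le\eta_n/2$ and $x_n=1$ for all $n$, while the only solution is $0$.

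We turn to the lower bounds. Call $\phi:\mathbb R\times\mathbb R\to\mathbb R$ *polyhedral* if it vanishes on the diagonal and
$$\phi(s,r)=\max_i\{k_i(s)r+l_i(s)\}$$
for finitely many locally Lipschitz functions $k_i,l_i$, with each $k_i$ bounded.

**Lemma 3.3.** *Let $0<\tau<1/2$, $\alpha=\frac{1+\tau}2$ and $\beta=\frac{1-2\tau}{2(1-\tau)}$. There exist a polyhedral $\phi$, Lipschitz-like with constants $(\alpha,\beta)$, and a compactly supported Lipschitz function $\zeta$ with the following properties.*

(P1) *If $s<r$, then either $\phi(s,r)+\phi(r,s)\le-(\zeta(s)-\zeta(r))^2$, or $\phi(s,r)<0$ and $\zeta(s)=0$.*

(P2) *If $s\in[0,1]$ and $\zeta(s)=0$, then $\phi(s,r)<0$ for some $r\in[0,1]$.*

(P3) *$\zeta(0)=0$. For all $r$, $\phi(0,r)\ge-r$, with equality at $r=1$, and $\phi(1,r)\ge-\tau r-\zeta(1)^2$, with equality at $r=\tau$.*

*Proof.* Note that $0<\beta<1/2<\alpha$. Put
$$A=\tau(2-\tau)=\alpha-\beta(1-\tau)^2,\qquad W=3/\tau,$$
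and define
$$g(s)=\max\{A-Ws,\ 0,\ \tau(s-\tau),\ A-W(1-s)\}.$$
The four pieces are active in the order listed, with breakpoints
$$s_0=A/W<\tau<s_1=1-\tau/(W-\tau).$$
Also $g(0)=g(1)=A$. Let $h(s)=\min\{A,(A-Ws)_+\}$. Then $h$ is nonincreasing, $h\le g$, and $h=g$ on $[0,\tau]$. With $m(s)=\min\{\max\{s,\tau\},1\}$, set
$$F(s)=-1+2\beta(m(s)-\tau)\in[-1,-2\tau],\qquad\zeta(s)=\sqrt{2\beta}\,\min\{m(s)-\tau,\,1-m(s)\},$$
$$\phi(s,r)=F(s)(r-s)+\max\{g(r),h(s)\}-g(s). \tag{10}$$
This bifunction is polyhedral.

**Claim 1.** *$\phi$ is Lipschitz-like with constants $(\alpha,\beta)$.*

We have $D_\phi(x,y,z)=(F(x)-F(y))(z-y)+E$, where
$$E=\max\{g(z),h(x)\}-\max\{g(z),h(y)\}+g(y)-\max\{g(y),h(x)\}.$$
The product is at most $\beta(m(x)-m(y))^2+\beta(z-y)^2$. It therefore suffices to show that
$$E\le\alpha(x-y)^2-\beta(m(x)-m(y))^2. \tag{11}$$
The right side is nonnegative, and $E\le0$ if $h(x)\le h(y)$. So let $h(x)>h(y)$. Then $x<s_0$ and $y>0$. The first two terms of $E$ contribute at most $h(x)-h(y)$, whence
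$$E\le\min\{g(y),h(x)\}-h(y).$$
This is nonpositive if $y\le\tau$.

Let $y>\tau$, and put $p=\tau-x$ and $q=y-\tau$. The right side of (11) is at least
$$G(p,q)=\alpha(p+q)^2-\beta q^2=\alpha p^2+2\alpha pq+(\alpha-\beta)q^2,$$
which is nondecreasing in $p,q\ge0$. Since $(1+\tau)s_0\le\tau^2$, we have $2\alpha p\ge(1+\tau)(\tau-s_0)\ge\tau$. If $y\le s_1$, it follows that
$$E\le g(y)=\tau q\le G(p,q).$$
If $y>s_1$, then $\min\{g(y),h(x)\}=A-W\mu>0$ with $\mu=\max\{0,x,1-y\}$. Thus $\mu<s_0<\tau<1/2$, and
$$G(p,q)\ge G(\tau-\mu,1-\tau-\mu)\ge\alpha(1-2\mu)^2-\beta(1-\tau)^2\ge A-4\alpha\mu\ge A-W\mu .$$
This proves (11).

**Claim 2.** *(P1)–(P3) hold.*

Let $s<r$, so that $h(r)\le h(s)\le g(s)$. If $h(s)\le g(r)$, then
$$\phi(s,r)+\phi(r,s)=-2\beta(m(r)-m(s))(r-s)\le-(\zeta(s)-\zeta(r))^2 .$$
If $h(s)>g(r)$, then $s<s_0$, so $\zeta(s)=0$, and $\phi(s,r)\le F(s)(r-s)<0$. This is (P1).

The zeros of $\zeta$ in $[0,1]$ form the set $[0,\tau]\cup\{1\}$. For $s\in[0,\tau]$,
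$$\phi(s,s_1)=-(s_1-s)+(g(s_1)-g(s))_+\le-(1-\tau)(s_1-\tau)<0,$$
while $\phi(1,\tau)=-\tau^2$. This is (P2).

Finally, $\zeta(0)=\zeta(1)=0$ and
$$\phi(0,r)=-r+(g(r)-A)_+,\qquad\phi(1,r)=-\tau r+\big(g(r)-\tau(r-\tau)\big), \tag{12}$$
which gives (P3). ∎

When $c_1>c_2$, equation (2) shows that $\tau=2c_1\Lambda-1$ lies in $(0,1/2)$. For this $\tau$,
$$(\alpha,\beta)=(c_1\Lambda,c_2\Lambda). \tag{13}$$

**Theorem 3.2.** *For all $c_1,c_2>0$ there is an admissible problem with $H=C=\mathbb R$ and continuous $f$, and there is a point $x_0=x_1\notin EP(f,C)$, with the following property. For $\theta=1$, all steps $\lambda_n\ge\lambda^*$, all $\delta_n$ and all $\eta_n\ge0$, Algorithm 3.1 gives $x_n=x_1$ for every $n$.*

*Proof.* Here $H_n=\mathbb R$. By (3) and induction, it suffices to show that $Q_n\le0$ whenever $\rho_n=x_1$.

If $c_1\le c_2$, take $f(x,z)=Lx(z-x)$ and $x_1=1$. This problem is admissible, with the unique solution $0$. One finds $b_n=-L\lambda_na_n$, so $Q_n=\pi(\lambda_n)a_n^2\le0$.

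If $c_1>c_2$, take $f=\phi/\Lambda$, with $\phi$ given by (10) and (13), and take $x_1=0$. Property (P1) gives pseudomonotonicity. The point $s_1$ is a solution, because $h(s_1)=0$ and $-F(s_1)\in[\tau,W]=\partial g(s_1)$. The point $0$ is not a solution, because $\phi(0,1)=-1$.

Put $\mu=\lambda_n/\Lambda\ge1$. By (12), $\partial_2\phi(0,1)=[-1,W-1]$, so $y_n=1$. The function $\phi(1,\cdot)$ has slope $-\tau$ on $[\tau,s_1]$ and positive slope beyond $s_1$, so $u_n=\min\{\mu\tau,s_1\}$. In particular, $0\le u_n-\tau\le\min\{1,(\mu-1)\tau\}$. With $a_n=-1$ and $b_n=1-u_n$, we get
$$Q_n=(1-\beta)(u_n-\tau)^2-(\mu-1)(\alpha+\beta b_n^2)\le(\mu-1)(\tau-\alpha)\le0 .\qquad∎$$

Theorem 3.2 concerns one particular cut. To treat all cuts at once, we move the example to the plane. Write $x=(x',x'')\in\mathbb R^2$ and $\|x\|_R^2=(x')^2+R^2(x'')^2$.

**Lemma 3.4.** *Let $\phi$ be polyhedral and Lipschitz-like with constants $(\alpha,\beta)$, let $\zeta$ be Lipschitz with compact support, and let $\bar\alpha>\alpha$ and $\bar\beta>\beta$. Then there exist $R>0$ and a continuous $\Phi:\mathbb R^2\times\mathbb R^2\to\mathbb R$ such that:*

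(i) *$\Phi$ vanishes on the diagonal, is convex in its second variable, and satisfies $\Phi(0,\cdot)=0$;*

(ii) *for $s\in[0,1]$, $r\in\mathbb R$ and $p,q>0$,*
$$\Phi\big((ps,p),(qr,q)\big)=pq\,\phi(s,r)+p(q-p)\zeta(s)^2; \tag{14}$$

(iii) *$\Phi$ is Lipschitz-like with constants $(\bar\alpha,\bar\beta)$ for the norm $\|\cdot\|_R$.*

*Proof.* There is $M>0$ with $|\phi(s,r)|\le M|r-s|$. Fix $0<\varepsilon<\min\{\bar\alpha-\alpha,\bar\beta-\beta\}$. Choose a compactly supported $(\varepsilon/M)$-Lipschitz function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[0,1]$, and put $\psi(s,r)=\chi(s)\phi(s,r)$. Since
$$D_\psi(s,t,r)=\chi(s)D_\phi(s,t,r)+(\chi(s)-\chi(t))\phi(t,r),$$
$\psi$ is Lipschitz-like with constants $(\alpha+\varepsilon,\beta+\varepsilon)$.

For a compactly supported Lipschitz function $k$, let $\widehat k(x)=x''k(x'/x'')$ if $x''>0$, and $\widehat k(x)=0$ otherwise. This function is Lipschitz on $\mathbb R^2$. Indeed, it is continuous, and on the upper half-plane its partial derivatives $\dot k(s)$ and $k(s)-s\dot k(s)$, where $s=x'/x''$, are essentially bounded. Define
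$$\Phi(x,z)=\max_i\big\{\widehat{\chi k_i}(x)\,z'+\widehat{\chi l_i}(x)\,z''\big\}+\widehat{\zeta^2}(x)\,(z''-x'').$$
Then $\Phi$ is continuous and satisfies (i) and (ii). Moreover, $\Phi(tx,tz)=t^2\Phi(x,z)$ for $t>0$, and $\Phi(x,\cdot)=0$ for $x$ outside a closed cone $\mathcal K=\{|x'|\le Nx''\}$ with $N>0$.

Suppose that (iii) fails for every $R$. For each integer $j\ge1$ there is then a triple, depending on $j$, with
$$D_\Phi(x,y,z)>\bar\alpha d^2+\bar\beta e^2,\qquad d=\|x-y\|_j,\quad e=\|y-z\|_j. \tag{15}$$
Scale each triple so that the largest of its three Euclidean norms is $1$, and pass to a convergent subsequence. The left side of (15) is bounded, so $x'',y'',z''$ have a common limit $\omega$.

If $\omega\le0$, the left side tends to $0$. The three points then have a common limit, which is a unit vector with nonpositive second coordinate. It lies outside $\mathcal K$. Hence $D_\Phi(x,y,z)=0$ for large $j$, contrary to (15).

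If $\omega>0$, write $x=(ps,p)$, $y=(qt,q)$ and $z=(vr,v)$. Here $p,q,v\to\omega$, and $s,t,r$ are bounded. Direct expansion gives
$$D_\Phi(x,y,z)=pvD_\psi(s,t,r)+p(v-q)\psi(s,t)+v(p-q)\psi(t,r)+\big(\widehat{\zeta^2}(x)-\widehat{\zeta^2}(y)\big)(v-q).$$
We have $|p-q|\le d/j$ and $|v-q|\le e/j$. The identity $q(s-t)=x'-y'-(p-q)s$ gives $q|s-t|\le(1+o(1))d$, and likewise $q|t-r|\le(1+o(1))e$. The last three terms above are therefore $O(de/j)$, and the first is at most
$$(1+o(1))\big((\alpha+\varepsilon)d^2+(\beta+\varepsilon)e^2\big).$$
This again contradicts (15) for large $j$. ∎

**Definition 3.1.** A *safe method with step $\lambda$* is a deterministic procedure that is given $H,C,c_1,c_2,x_0,x_1$ and acts as follows at iteration $n$.

1. It selects $\rho_n$ in the affine hull of $x_0,\dots,x_n$.
2. It receives $y_n,w_n,u_n$ from Steps 1 and 2, performed at $\rho_n$ with $\lambda_n=\lambda$. It also receives the values of $f$ at all pairs of points in the affine hull of $\rho_n,y_n,u_n$.
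3. It computes $x_{n+1}$ by an arbitrary rule from everything received so far.

On every admissible problem, it must satisfy
$$\|x_{n+1}-\xi\|\le\max\{\|x_1-\xi\|,\|x_n-\xi\|,\|\rho_n-\xi\|\}\quad\text{for all }\xi\in EP(f,C). \tag{16}$$

By Lemma 2.2, the weak Fejér condition (16) holds whenever $x_{n+1}$ is the projection of $x_1$, $x_n$ or $\rho_n$ onto a closed convex set containing the solutions. It is preserved by convex combinations of such updates. The information supplied includes $D_f(\rho_n,y_n,u_n)$, the quantity used by self-adaptive algorithms such as [6].

**Theorem 3.3.** *Let $c_1,c_2>0$.*

(i) *If $0<\lambda<\Lambda$, some safe method with step $\lambda$ converges strongly to a solution of every admissible problem.*

(ii) *If $\lambda>\Lambda$, there exist a triangle $C\subset\mathbb R^2$ and two continuous bifunctions $f^+,f^-$ giving admissible problems with unique solutions $\xi^\pm=(0,\pm R)$, $R>0$. On both problems, every safe method with step $\lambda$ started at $x_0=x_1=0$ has $x_n=0$ for all $n$.*

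*Proof.* Part (i) follows from Theorem 3.1 in case (b). We prove (ii) through four claims.

**Claim 1.** *There exist $\phi,\zeta$ as in Lemma 3.4, with $\alpha<\lambda c_1$ and $\beta<\lambda c_2$, that satisfy (P1) on $[0,1]$, (P2), and (P3) for some real $\tau$.*

If $c_1>c_2$, use Lemma 3.3 with (13).

If $c_1\le c_2$, choose $\ell\in(1,\lambda L)$ and put
$$\phi(s,r)=\big(\ell P_{[0,1]}s-1\big)(r-s),\qquad\tau=1-\ell .$$
Let $\zeta$ be a compactly supported Lipschitz function equal to $\sqrt{\ell-1}\,s$ on $[0,1]$. Since $D_\phi(s,t,r)\le\ell|s-t|\,|t-r|$, we may take $(\alpha,\beta)=(\ell/L)(c_1,c_2)$. On $[0,1]$ we have $\phi(s,r)+\phi(r,s)=-\ell(r-s)^2$. Also $\phi(0,r)=-r$ and $\phi(1,r)=(\ell-1)(r-1)$. These identities give (P1)–(P3), and Claim 1 follows.

Now apply Lemma 3.4 with $(\bar\alpha,\bar\beta)=(\lambda c_1,\lambda c_2)$, and define
$$T^\pm x=(x',\,1\mp x''/R),\qquad f^\pm(x,z)=\frac1\lambda\Phi(T^\pm x,T^\pm z),$$
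$$C=\operatorname{conv}\{(0,R),(0,-R),(1,0)\}.$$
The maps $T^\pm$ are affine isometries from the Euclidean norm to $\|\cdot\|_R$, so $f^\pm$ satisfy (C2) and (C3). Both maps send $C$ onto
$$\Delta=\operatorname{conv}\{(0,0),(0,2),(1,1)\},$$
and $T^\pm\xi^\pm=0$. Each nonzero point of $\Delta$ has the form $(ps,p)$ with $p>0$ and $s\in[0,1]$.

**Claim 2.** *$f^\pm$ is pseudomonotone on $C$ and $EP(f^\pm,C)=\{\xi^\pm\}$.*

It suffices to work with $\Phi$ on $\Delta$. Let $x=(ps,p)$ and $z=(qr,q)$ be nonzero points of $\Delta$ with $s\le r$. By (14),
$$\Phi(x,z)+\Phi(z,x)=pq\big[\phi(s,r)+\phi(r,s)+(\zeta(s)-\zeta(r))^2\big]-\big(p\zeta(s)-q\zeta(r)\big)^2 .$$
This is nonpositive if $s=r$ or if the first alternative of (P1) holds. Under the second alternative, $\Phi(x,z)=pq\phi(s,r)<0$. For pairs involving the origin, $\Phi(0,x)=0$, and continuity in (14) gives $\Phi(x,0)=-p^2\zeta(s)^2\le0$. Thus $\Phi$ is pseudomonotone on $\Delta$.

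The origin is a solution because $\Phi(0,\cdot)=0$. Let $x=(ps,p)\ne0$. If $\zeta(s)\ne0$, then $\Phi(x,0)<0$. If $\zeta(s)=0$, then (P2) provides $(r,1)\in\Delta$ with $\Phi(x,(r,1))=p\phi(s,r)<0$. Hence $x$ is not a solution.

**Claim 3.** *At $\rho=(0,0)$ the two problems return the same information.*

By (14) and (P3), whenever $|z''|<R$,
$$\lambda f^\pm(\rho,z)\ge-z',\qquad\lambda f^\pm\big((1,0),z\big)\ge-\tau z'-\zeta(1)^2 .$$
Equality holds at $y=(1,0)$ in the first inequality and at $u=(\tau,0)$ in the second. A local supporting inequality for a convex function is global. Therefore
$$\rho-y\in\lambda\partial_2f^\pm(\rho,y),\qquad\rho-u\in\lambda\partial_2f^\pm(y,u). \tag{17}$$
In particular, Step 1 returns $y$ for both problems.

Let $w$ be any subgradient allowed in Step 2. The inequality $0=f^\pm(\rho,\rho)\ge-1/\lambda-w'$ shows that $\nu=\rho-\lambda w-y$ has $\nu'\le0$. But $N_C(y)=\{\nu:\nu'\ge R|\nu''|\}$, so $\nu=0$. Thus $w=(-1/\lambda,0)$ is forced, and the set $H_n$ is the whole plane. By (17), Step 2 returns $u$ for both problems.

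Finally, $\rho,y,u$ lie on the line $x''=0$. On that line $T^+=T^-$, so the function values supplied also agree.

**Claim 4.** *Every safe method stalls.*

Suppose that $x_0=\dots=x_n=0$ on both problems. Then $\rho_1=\dots=\rho_n=0$. By Claim 3, the method produces the same $x_{n+1}$ on both. Condition (16) gives $\|x_{n+1}-\xi^\pm\|\le R$ for both signs, and so
$$2\|x_{n+1}\|^2+2R^2=\|x_{n+1}-\xi^+\|^2+\|x_{n+1}-\xi^-\|^2\le2R^2 .$$
Hence $x_{n+1}=0$, and induction completes the proof. ∎

**Remark 3.2.** The restriction on information matters when $c_1>c_2$. Suppose that $\rho_n\in C$, $\rho_n\neq y_n$, and that an additional subgradient $v\in\partial_2f(y_n,\rho_n)$ is available. The half-space $\{z:f(y_n,\rho_n)+\langle v,z-\rho_n\rangle\le0\}$ contains all solutions. By (4), it excludes $\rho_n$ for every step below $1/(c_1+c_2)$, which is larger than $\Lambda$. Theorem 3.3 also does not cover methods that shorten either step.

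As $c_2/c_1\to0$, we have $c_1\Lambda\to3/4$. Our last result shows that this limit cannot be exhibited with bifunctions that are monotone on $H$.

**Proposition 3.1.** *For each $\gamma\in(0,1)$ there is $\varepsilon>0$ with the following property. If $c_2\le\varepsilon c_1$ and $f$ is also monotone on $H$, then Theorem 3.1 remains true with conditions (a), (b) replaced by $\theta=1$ and $\bar\lambda=\gamma/c_1$.*

*Proof.* It suffices to verify (8). Fix an integer $N\ge20/(1-\gamma)^2$ and let $\varepsilon=1/(8N^2)$. Put $p_i=\rho_n-(i/N)a_n$ for $0\le i\le N$. Monotonicity gives
$$D_f(p_i,y_n,u_n)-D_f(p_{i+1},y_n,u_n)\le D_f(p_i,p_{i+1},u_n)+D_f(p_{i+1},p_i,y_n),$$
because the left side minus the right side equals $f(p_i,p_{i+1})+f(p_{i+1},p_i)$. By (6) at $u_n$ and (7) at $y_n$, we have $\|b_n\|^2\le\lambda_nD_f(\rho_n,y_n,u_n)$. Summing over $i$ and using (C2), we find
$$\|b_n\|^2\le\frac2N\|a_n\|^2+2N\varepsilon\big(\|a_n\|+\|b_n\|\big)^2\le\frac5{2N}\|a_n\|^2+\frac12\|b_n\|^2 .$$
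Hence $\|b_n\|\le\frac{1-\gamma}2\|a_n\|$, and so $Q_n\ge\frac{1-\gamma}2\|a_n\|^2$. ∎

## 4. Conclusions

Under (C1)–(C3), with bounded inertia and vanishing tolerances, the hybrid algorithm of [13] with constant step $\lambda$ converges to a solution of every problem exactly when $\lambda<\lambda^*$. Within the class of safe methods, no change of cut, memory or inertia raises the threshold when $c_1\ge c_2$. When $c_1<c_2$, reweighting the cut raises it to $1/(2\sqrt{c_1c_2})$, and no safe method goes further. It remains open whether some safe method always converges at $\lambda=\Lambda$, and what the exact threshold is for monotone bifunctions when $c_1$ is much larger than $c_2$.
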